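\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hyp}[1]{\textbf{\textit{#1}}}

\title{On Adjoint Jumps and Nonsmooth Value Functions at Noncharacteristic
Switching States of Impulsive Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

This paper strengthens a result of Taringoo and Caines
\cite[Theorems 1.1 and 4.2]{TC1}, according to which the adjoint in the Hybrid
Minimum Principle (HMP) jumps by a multiple of $dv$, where $v$ is the optimal
cost as a function of the switching state and time. Their result concerns
controllable Mayer problems with one transversal switching. It rests on their
hypothesis \hyp{A4}, that $v$ is differentiable at an interior optimal switching
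state.

We treat Bolza problems with any fixed finite sequence of switchings. Our main
theorem assumes no controllability and no regularity of $v$, not even lower
semicontinuity. It does assume that trajectories are locally uniformly bounded
and that the switching states are \emph{noncharacteristic}. For a hypersurface
this means that some available velocity, not necessarily the optimal one, is
transversal. The sections contain the following.
\begin{enumerate}
\item The model and the definitions.
\item The main theorem. Under the two assumptions above, every optimal
trajectory satisfies the HMP with a jump composed of at most $k+1$ generalized
differentials of $v$, each conormal to the switching manifolds. Here $k$ is the
total codimension, and $k+1$ is sharp.
\item Characteristic switching states. The theorem fails there in general, but
holds for lower semicontinuous $v$ under a qualification condition.
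\item A converse for convex control-affine problems with permitted switching.
\item Generic switching manifolds. Under the two assumptions, for almost every
level of the manifolds, minus the jump is a Fr\'echet subgradient of $v$. If in
addition the control is interior and the linearizations are controllable, $v$ is
differentiable at the optimal switching data.
\end{enumerate}

The HMP itself is known in great generality; see \cite{CV89,Sus,DK} and, for
transversal autonomous switchings, \cite{HT,TC2}. Our concern is its relation to
$v$, and the closest results are of two kinds. Clarke and Vinter \cite{CV87}
place an adjoint of a prescribed optimal trajectory in the generalized gradient
of a locally Lipschitz cost-to-go. Hybrid and regional relations between the
adjoint and the cost-to-go are given in \cite{PC,BBT}. Clarke and Loewen
\cite{CL} allow non-Lipschitz value functions, and describe their generalized
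gradients by multipliers collected from all optimal trajectories. This does not
say that a prescribed trajectory contributes one. To our knowledge, no earlier
result gives, for each optimal trajectory and an arbitrary $v$, an adjoint whose
jump is both conormal and a generalized differential of $v$.

\section{Hybrid Processes and the Hybrid Value Function}
\label{s:model}
Let $\M$ be a Riemannian manifold and let $U\subset\R^m$ be compact. Fix
$x_0\in\M$, times $t_0<t_f$, and a sequence of discrete states, called modes and
numbered $0,\dots,L$. The following hypothesis is always in force.

\medskip\noindent
\hyp{H1}: The vector fields $f_i(x,t,u)$ and running costs $l_i(x,t,u)$,
$0\le i\le L$, are continuous together with their first derivatives in $(x,t)$.
The terminal cost $h$, the jumps $\zeta_i:\M\times\R\to\M$ and the switching
functions $g_i:\M\times\R\to\R^{k_i}$, $1\le i\le L$, are $C^1$. Each $g_i$ is a
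submersion on a given open set $O_i\subset\M\times\R$.
\medskip

The $i$th switching manifold at level $c_i$ is $\{y\in O_i:g_i(y)=c_i\}$. Put
$\Y=O_1\times\dots\times O_L$, $k=\sum k_i$ and $g=(g_1,\dots,g_L):\Y\to\R^k$,
and write
\[
\dot g_i(y,u)=d_xg_i(y)f_{i-1}(y,u)+\partial_tg_i(y).
\]

A \emph{process} $z$ consists of times $t_0<t_1<\dots<t_L<t_{L+1}=t_f$, a
measurable control with values in $U$, and a trajectory with $x(t_0)=x_0$ and
\[
\dot x=f_i(x,t,u)\ \text{ a.e. on }[t_i,t_{i+1}),\qquad
y_i:=(x(t_i^-),t_i)\in O_i,\qquad x(t_i)=\zeta_i(y_i).
\]
Its switching data and cost are
\[
y(z)=(y_1,\dots,y_L),\qquad
J(z)=\sum_{i=0}^L\int_{t_i}^{t_{i+1}}l_i(x,t,u)\,dt+h(x(t_f)).
\]
We call $z$ \emph{transversal} if all $k_i=1$ and, at each switching time, the
control has a left limit with $\dot g_i(y_i,u(t_i^-))\ne0$.

The class $\A$ of admissible processes is of one of two types.

\medskip\noindent
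(P) \emph{Permitted switching.} All processes are admissible.

\smallskip\noindent
(F) \emph{Forced switching.} All $k_i=1$, and every $z\in\A$ switches at first
contact:
\begin{equation}\label{first}
g_i(x(t),t)<g_i(y_i),\qquad t_{i-1}\le t<t_i,\quad 1\le i\le L.
\end{equation}
Every $z\in\A$ also satisfies $\max_{u\in U}\dot g_i(y_i,u)>0$ for all $i$.
Finally, $\A$ contains every transversal process that satisfies \eqref{first}
and whose control is constant just before each switching time.
\medskip

The transversal processes satisfying \eqref{first} form a class of type (F).
This is the autonomous switching rule of \cite{TC1,TC2}, with the manifolds
written as level sets. Larger classes of type (F) admit grazing arrivals.

A process is \emph{optimal at level} $c\in\R^k$ if it minimizes $J$ over
$\{z\in\A:g(y(z))=c\}$. The \emph{hybrid value function} is
\[
v(y)=\inf\{J(z):z\in\A,\ y(z)=y\},\qquad y\in\Y,\qquad\inf\emptyset=+\infty .
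\]
Thus $v$ is defined off the given switching manifolds by using the level sets
through $y$. We read \hyp{A4} as differentiability of this function in state and
time.

\begin{definition}
Let $z$ be a process, $\lambda\ge0$, and
$\Delta=(\Delta_i^x,\Delta_i^t)_{i=1}^L\in T^*_{y(z)}\Y$. Set
$H_i(x,p,t,u)=\langle p,f_i(x,t,u)\rangle+\lambda l_i(x,t,u)$. We call
$(\Delta,\lambda)$ an extremal pair of $z$ if there are
$p(t)\in T^*_{x(t)}\M$ and $\HH(t)\in\R$, absolutely continuous in each mode,
such that $p(t_f)=\lambda\,dh(x(t_f))$, such that almost everywhere in mode $i$,
in canonical coordinates,
\begin{gather}
\dot p=-\partial_xH_i,\qquad \dot\HH=\partial_tH_i,\label{adj}\\
\HH(t)=H_i(x(t),p(t),t,u(t))=\min_{u\in U}H_i(x(t),p(t),t,u),\label{min}
\end{gather}
and such that at the switching times
\begin{align}
p(t_i^-)&=T^*\zeta_i\,p(t_i)+\Delta_i^x,\label{pj}\\
\HH(t_i^-)&=\HH(t_i)-\langle p(t_i),\partial_t\zeta_i\rangle-\Delta_i^t.\label{hj}
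\end{align}
\end{definition}

Here $T^*\zeta_i$ is the pullback with respect to $x$. A covector on $\Y$ is
\emph{conormal} if it equals $g^*\mu=\sum\langle\mu_i,dg_i\rangle$ for some
$\mu\in\R^k$. The HMP asserts the existence of a nonzero extremal pair with
conormal $\Delta$.

For a transversal process, $\lambda$ determines the conormal $\Delta$. Indeed,
\eqref{min}--\eqref{hj} give
\begin{equation}\label{mu}
\mu_i\,\dot g_i=\HH(t_i)-\langle p(t_i),T\zeta_if_{i-1}+\partial_t\zeta_i\rangle
-\lambda l_{i-1}\quad\text{at }(y_i,u(t_i^-)),
\end{equation}
which yields $\mu_L,\dots,\mu_1$ in turn. In particular, $\lambda=0$ then forces
$\Delta=0$.

We use the following notions from \cite{RW}; they do not depend on the chart. A
covector $\nu$ is a \emph{Fr\'echet normal} to a closed set at a point $e$ if
$\langle\nu,e'-e\rangle\le o(|e'-e|)$ for $e'$ in the set. A \emph{limiting
normal} at $e$ is a limit of Fr\'echet normals at points tending to $e$. Put
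\[
E=\{(y(z),r):z\in\A,\ r\ge J(z)\}.
\]
Its closure $\overline E$ in $\Y\times\R$ is the closure of the epigraph of $v$.
Where $v$ is finite, define the cone of \emph{conormal generalized
differentials}
\[
\G(y)=\{(\xi,\lambda):\xi\text{ is conormal and }(\xi,-\lambda)
\text{ is a limiting normal to }\overline E\text{ at }(y,v(y))\}.
\]
All its elements have $\lambda\ge0$. For lower semicontinuous $v$, those with
$\lambda=1$ are the conormal limiting subgradients, and those with $\lambda=0$
are the conormal singular subgradients. Clarke's generalized gradient
$\partial_Cv(y)$ consists of the $\xi$ for which $(\xi,-1)$ lies in the closed
convex hull of all limiting normals at $(y,v(y))$.

\section{Noncharacteristic Optimal Switching States}
The main theorem uses two hypotheses, neither of which involves $v$.

\medskip\noindent
\hyp{H2}: Each point of $\Y$ has a neighbourhood such that the admissible
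trajectories with switching data in that neighbourhood all lie in one compact
subset of $\M$.

\medskip\noindent
\hyp{H3} (for a given $z\in\A$): The switching states are
\emph{noncharacteristic}: for each $i$, the vectors $\dot g_i(y_i,u)$, $u\in U$,
span $\R^{k_i}$.
\medskip

Hypothesis \hyp{H2} holds if $\M$ is compact, or if $\M$ is complete and the
$f_i$ grow at most linearly. Hypothesis \hyp{H3} holds for every transversal
process and for every process in a class of type (F).

\begin{theorem}\label{main}
Let $z^o$ be optimal at some level $c$, and put $y^o=y(z^o)$.

{\rm(a)} Assume \hyp{H2}, and \hyp{H3} for $z^o$. Then there are
$(\xi_j,\lambda_j)\in\G(y^o)$, $1\le j\le N\le k+1$, such that
\begin{equation}\label{sum}
\Delta=-\sum_{j=1}^N\xi_j,\qquad \lambda=\sum_{j=1}^N\lambda_j
\end{equation}
form a nonzero extremal pair of $z^o$.

{\rm(b)} Assume \hyp{H2} and let $z^o$ be transversal. Then $z^o$ has exactly one
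extremal pair $(\Delta,1)$ with conormal $\Delta$. It has the form \eqref{sum},
and in particular $-\Delta\in\partial_Cv(y^o)$.

{\rm(c)} If $v$ is differentiable at $y^o$, then $dv(y^o)$ is conormal and
$(-dv(y^o),1)$ is an extremal pair of $z^o$. This needs neither \hyp{H2} nor
\hyp{H3}.
\end{theorem}
\begin{proof}
See Appendix \ref{a:main}.
\end{proof}

Part (c) recovers the theorems of \cite{TC1} quoted above, and shows that their
unspecified coefficient can be taken to be $-1$. For one transversal switching,
part (b) reads
\[
p(t_1^-)=T^*\zeta_1\,p(t_1)-\xi^x,\qquad
\HH(t_1^-)=\HH(t_1)-\langle p(t_1),\partial_t\zeta_1\rangle+\xi^t,
\]
with a conormal $(\xi^x,\xi^t)\in\partial_Cv(y^o)$. It applies even when $v$ is
discontinuous, or is infinite off a set of positive codimension.

\begin{proposition}\label{sharp}
In Theorem {\rm\ref{main}(a)} the bound $k+1$ cannot be lowered for any $k$, even
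for transversal processes, and the case $\lambda=0$ cannot be excluded.
\end{proposition}
\begin{proof}
Take $L=k$, states $(a,b)\in\R^L\times\R^L$, $x_0=0$, $U=[-1,1]^L$ and
$[t_0,t_f]=[0,L+3]$. Let $g_i=t$ and $c_i=i$. The jump $\zeta_i$ replaces $a_i$
by $t-i$ and leaves the other coordinates unchanged. The fields vanish, except
that $\dot b=u$ in the last mode. The cost is $h=\sum a_i\sin b_i$.

At level $c$ every control is optimal. The switching data of a process are an
affine function of $(t_1,\dots,t_L)$. Near $y^o$ we have $v=-\sum|t_i-i|$ on the
resulting affine subspace, and $v=+\infty$ off it. Hence $\G(y^o)$ consists of
the nonnegative multiples of the pairs $(\sum\pm dt_i,1)$. By \eqref{mu}, for
$\lambda=1$ we have $-\Delta=\sum\sin b_i(t_f)\,dt_i$, which can be any point of
the cube $[-1,1]^L$. Almost no point of the cube is a convex combination of $L$
vertices.

For the second claim take $\M=\R$, $U=[-1,1]$, $[t_0,t_f]=[0,2]$, $x_0=0$,
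$g_1=x$, $c=1/3$, $\zeta_1(x,t)=x$, and
\[
f_0=u^2+(t-1)^2,\qquad l_0=-1-u,\qquad f_1=l_1=h=0.
\]
Use type (P) or the largest class of type (F). With $\sigma=\int_0^{t_1}u^2dt$,
the constraint gives $t_1=1-(3\sigma)^{1/3}$. So $\sigma<1/3$ and
$J\ge-1+(3\sigma)^{1/3}-\sigma^{1/2}\ge-1$. Thus $u\equiv0$ is optimal, and it
satisfies \hyp{H3}. But $pu^2-\lambda u$ is minimal at $u=0$ only if $\lambda=0$.
\end{proof}

\section{Characteristic Optimal Switching States}
Without \hyp{H3} the conclusion holds under a condition on $v$, and some such
condition is needed.

\begin{theorem}\label{char}
Let $z^o$ be optimal at some level, and put $y^o=y(z^o)$. Suppose that $v$ is
lower semicontinuous near $y^o$, and that no nonempty finite sum of nonzero
elements $(\xi,0)$ of $\G(y^o)$ vanishes. Then the conclusion of Theorem
{\rm\ref{main}(a)} holds without \hyp{H2} and \hyp{H3}. In particular, it holds
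with $\lambda=1$ if $v$ is Lipschitz near $y^o$.
\end{theorem}
\begin{proof}
See the end of Appendix \ref{a:main}.
\end{proof}

\begin{proposition}\label{fail}
There is a $C^\infty$ problem of type {\rm(P)} with one switching hypersurface,
satisfying \hyp{H2}, and an optimal process $z^o$ such that $v$ is continuous
near $y(z^o)$ but the conclusion of Theorem {\rm\ref{main}(a)} fails.
\end{proposition}
\begin{proof}
Take states $(a,b)\in\R^2$, $x_0=0$, $U=[-1,1]$, $[t_0,t_f]=[0,5]$, $g_1=b$,
$O_1=\{t>3\}$ and $c=0$. Let $\zeta_1(x,t)=x$, $f_1=0$ and $l_1=h=0$. In mode $0$
set
\[
\dot a=\alpha(t)u,\qquad\dot b=\beta(t)\phi(a),\qquad l_0=\beta(t)\psi(a),
\]
where $\phi(a)=a(a^2-1)^2$ and $\psi(a)=a^2(a^2-1)$. The smooth function
$\beta\ge0$ is supported in $[1,2]$ and has integral $1$. The smooth function
$\alpha\ge0$ is supported in $[0,1]\cup[2,3]$ and has integrals $2$ and $4$ on
these two intervals.

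Then $b(t_1^-)=\phi(a(1))$ and $J=\psi(a(1))$. The value $a(1)$ ranges over
$[-2,2]$, and from each such value every $a(t_1^-)\in[-2,2]$ can be reached.
Since $\psi$ vanishes at the zeros of $\phi$, the process $z^o$ with $u\equiv0$
and $t_1=4$ is optimal. Near $y^o=(0,0,4)$,
\[
v(a,b,t)=V(b):=\min\{\psi(s):\phi(s)=b,\ |s|\le2\}.
\]
For small $b\ne0$ the minimum is attained near $s=\operatorname{sign}b$. So $V$ is
smooth there, $V(b)\sim-|b|^{1/2}$, and $|V'(b)|\to\infty$ as $b\to0$. At the
points with $b=0$ the epigraph has no nonzero Fr\'echet normal. Therefore
$\G(y^o)=\{(\mu\,db,0):\mu\in\R\}$.

If $(\mu\,db,0)$ is an extremal pair of $z^o$, then $p_a=\mu\phi'(0)=\mu$ on
$[0,1]$, and \eqref{min} forces $\mu=0$.
\end{proof}

\section{Generalized Differentials as Adjoint Jumps}
The inclusion opposite to Theorem \ref{main} is of the kind proved in \cite{CL}.
We record a version of it because the two together give an exact formula.

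\begin{proposition}\label{converse}
Consider a problem of type {\rm(P)} satisfying \hyp{H2}, with $U$ convex and
$f_i,l_i$ affine in $u$. Let $Z\neq\emptyset$ be the set of optimal processes at
level $c$ with given switching data $y^o$. For every $(\xi,\lambda)\in\G(y^o)$,
the pair $(-\xi,\lambda)$ is an extremal pair of some $z\in Z$. If all $z\in Z$
are transversal, and $\Delta(z)$ denotes the jump in Theorem {\rm\ref{main}(b)},
then
\[
\operatorname{conv}\{\xi:(\xi,1)\in\G(y^o)\}
=\operatorname{conv}\{-\Delta(z):z\in Z\}.
\]
\end{proposition}
\begin{proof}
Consider processes whose switching data converge to a point near $y^o$. Along a
subsequence the controls converge weakly, and by \hyp{H2} the trajectories
converge uniformly in each mode. Since $U$ is convex and the data are affine in
$u$, the limit is a process and the costs converge. So $E=\overline E$ over a
neighbourhood of $y^o$.

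Write $(\xi,-\lambda)$ as a limit of Fr\'echet normals $(\xi_n,-\lambda_n)$ at
points $(y(z_n),r_n)\to(y^o,v(y^o))$ with $r_n\ge J(z_n)$. By Lemma
\ref{frechet} below, $(-\xi_n,\lambda_n)$ is an extremal pair of $z_n$. The
corresponding $p_n$ and $\HH_n$ are uniformly bounded and uniformly Lipschitz in
each mode. Relations \eqref{adj}--\eqref{hj} are affine in $u(\cdot)$, so they
pass to the limit along a subsequence. The limit process has switching data
$y^o$ and cost at most $v(y^o)$, and hence belongs to $Z$.

In the transversal case this gives the inclusion $\subset$. By \eqref{mu} it
also shows that $\G(y^o)$ has no nonzero element with $\lambda=0$. Theorem
\ref{main}(b) then gives the inclusion $\supset$.
\end{proof}

\section{Generic Switching Manifolds and Differentiability of the Value Function}
We now let the levels $c_1,\dots,c_L$ vary independently. For almost all levels,
neither the sum nor the limiting normals in \eqref{sum} are needed. Recall that
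$\xi$ is a \emph{Fr\'echet subgradient} of $v$ at $y$ if
$v(y')\ge v(y)+\langle\xi,y'-y\rangle-o(|y'-y|)$.

\begin{theorem}\label{generic}
Assume \hyp{H2}. For Lebesgue almost every $c\in\R^k$ there is $\mu(c)\in\R^k$
such that the following holds for every process $z$ that is optimal at level $c$
and satisfies \hyp{H3}, with $\Delta=g^*\mu(c)\in T^*_{y(z)}\Y$.

{\rm(a)} The covector $-\Delta$ is a Fr\'echet subgradient of $v$ at $y(z)$, and
$(\Delta,1)$ is an extremal pair of $z$.

{\rm(b)} If all extremal pairs of $z$, conormal or not, are multiples of
$(\Delta,1)$, then $v$ is differentiable at $y(z)$ and $dv(y(z))=-\Delta$.

{\rm(c)} The assumption in {\rm(b)} holds if $f_i,l_i$ are $C^1$ in $(x,t,u)$, the
control of $z$ lies almost everywhere in the interior of $U$, and the
linearization along $z$ is controllable in each of the modes $0,\dots,L-1$.
\end{theorem}
\begin{proof}
See Appendix \ref{a:generic}.
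\end{proof}

Parts (b) and (c) derive the differentiability assumed in \hyp{A4} from a
condition on the single process $z$. The proof adapts the monotonicity argument
by which Clarke \cite[Section 6.4]{Cl} obtains calmness at almost every level of
inequality constraints. Our constraints are equalities, and the monotonicity
comes from \hyp{H3}. The exceptional set can be large.

\begin{proposition}\label{dim}
There is a $C^\infty$ problem of type {\rm(P)} with $L=k=1$, satisfying \hyp{H2},
and a compact set of levels of Hausdorff dimension one, with the following
property. At each of these levels some optimal process $z$ satisfies \hyp{H3}
and $v$ has no Fr\'echet subgradient at $y(z)$.
\end{proposition}
\begin{proof}
See Appendix \ref{a:dim}.
\end{proof}

\appendix
\section{Proof of Theorems \ref{main} and \ref{char}}
\label{a:main}
We begin with the classical needle variations \cite{PBGM}, combined with a change
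of time and adapted to forced switching. Expansions are written in charts.

\begin{lemma}\label{needle}
For each $z\in\A$ there is a convex cone $K\subset T_{y(z)}\Y\times\R$ with the
following properties.

{\rm(i)} For $V_1,\dots,V_n\in K$ there is a continuous map $\Phi$ from a
neighbourhood of $0$ in $\R^n_+$ into $E$ such that
$\Phi(\epsilon)=(y(z),J(z))+\sum\epsilon_jV_j+o(|\epsilon|)$.

{\rm(ii)} Every $(\Delta,\lambda)$ that is nonnegative on $K$ is an extremal pair
of $z$.
\end{lemma}
\begin{proof}
Let $X=(x,t,r)$, where $r$ is the accumulated running cost. Put
$\hat f_i=(f_i,1,l_i)$ and $\hat\zeta_i(x,t,r)=(\zeta_i(x,t),t,r)$. We regard $z$
as a solution of $dX/ds=\hat f_i(X,u(s))$ with jumps at the fixed parameter
values $s=t_i$.

A \emph{needle} is a triple $(s,u',a)$, where $s$ is a Lebesgue point of the
control interior to some mode $i$, $u'\in U$, and $a\in\{1/2,1,2\}$. It replaces
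the field by $a\hat f_i(\cdot,u')$ on an interval of length $\epsilon$ ending at
$s$. Needles with the same $s$ are put on adjacent intervals. For finitely many
needles the perturbed solution is continuous in $\epsilon$, and the needle
formula gives
\begin{equation}\label{exp}
X_\epsilon(s)=X(s)+\sum_j\epsilon_j\,\delta_jX(s)+o(|\epsilon|),
\end{equation}
uniformly for $s$ away from the needle points. Here $\delta X$ vanishes before
its needle and starts from $a\hat f_i(X(s),u')-\hat f_i(X(s),u(s))$. It solves the
linearized equation and is carried through the jumps by $T\hat\zeta_i$.

The final value of $t$ has changed by $\sum(a_j-1)\epsilon_j$. We restore the
value $t_f$ by multiplying the field of the last mode by a constant. This
constant is continuous in $\epsilon$ and equals
$1-\sum(a_j-1)\epsilon_j/(t_f-t_L)+o(|\epsilon|)$. The switching data are
unaffected. By differentiable dependence on this constant, the cost changes by
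$\kappa\sum(a_j-1)\epsilon_j+o(|\epsilon|)$, where $\kappa$ depends only on $z$.
Since $t$ is an increasing bi-Lipschitz function of $s$, we obtain a process.

Each needle thus contributes a first order variation $(\delta y,\delta J)$, where
$\delta y_i$ is the $(x,t)$ part of $\delta X(t_i^-)$ and
\[
\delta J=\langle dh,\delta x(t_f)\rangle+\kappa\,\delta t(t_f)+\delta r(t_f).
\]
Let $K$ be the convex cone generated by these vectors and by $(0,1)$. Each
element of $K$ is a nonnegative combination of finitely many generators, so (i)
follows for type (P).

For type (F) we correct the perturbed process mode by mode. Choose $u_i$ with
$\dot g_i(\cdot,u_i)\ge\alpha>0$ near $y_i$, and let
\[
m_i(\epsilon)=\max_s g_i(X_\epsilon(s))-g_i(X_\epsilon(t_i^-))\ge0,
\]
the maximum being taken over the closed arc of mode $i-1$. The function $m_i$ is
continuous. By \eqref{first}, the maximum points $s_\epsilon$ tend to $t_i$, and
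$g_i(X(s_\epsilon))\le g_i(X(t_i^-))$. Since the $\delta_jX$ are continuous on
this arc near $t_i$, \eqref{exp} gives $m_i(\epsilon)=o(|\epsilon|)$.

Before the jump, insert an arc of mode $i-1$ with control $u_i$ and duration
$m_i(\epsilon)/\alpha+|\epsilon|^2$. For $\epsilon\ne0$, the function $g_i$
increases strictly on this arc and ends above all its earlier values in the
mode. So the corrected process lies in $\A$. The inserted durations are
continuous and $o(|\epsilon|)$, so they affect neither \eqref{exp} in later modes
nor the expansion of the final time correction. This proves (i).

For (ii), first note that $\lambda\ge0$ because $(0,1)\in K$. Solve the adjoint of
the linearized equation backwards for $P=(p,-\HH,\lambda)$, with
\[
P(t_f)=\lambda(dh,\kappa,1),\qquad
P(t_i^-)=T^*\hat\zeta_i\,P(t_i)+(\Delta_i^x,\Delta_i^t,0).
\]
This gives \eqref{adj}, \eqref{pj} and \eqref{hj}. After its needle, the pairing
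$\langle P,\delta X\rangle$ is constant between jumps. Hence
\[
0\le\langle\Delta,\delta y\rangle+\lambda\,\delta J
=a\bigl(H_i(u')-\HH(s)\bigr)-\bigl(H_i(u(s))-\HH(s)\bigr),
\]
where $H_i$ is evaluated at $(x(s),p(s),s)$. Taking $u'=u(s)$ with $a=1/2$ and
$a=2$ gives $H_i(u(s))=\HH(s)$. Taking $a=1$ gives the rest of \eqref{min}.
\end{proof}

\begin{lemma}\label{frechet}
Let $z\in\A$ and $r\ge J(z)$. If $(\xi,-\lambda)$ is a Fr\'echet normal to
$\overline E$ at $(y(z),r)$, then $(-\xi,\lambda)$ is an extremal pair of $z$.
\end{lemma}
\begin{proof}
For $V\in K$, the curve in Lemma \ref{needle}(i) remains in $E$ when it is raised
by $r-J(z)$. So $(\xi,-\lambda)$ is nonpositive on $K$, and Lemma
\ref{needle}(ii) applies.
\end{proof}

The next lemma is where \hyp{H2} and \hyp{H3} enter. It gives one cone of level
displacements that serves all processes with nearby switching data, however far
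apart their trajectories are.

\begin{lemma}\label{push}
Assume \hyp{H2}, and let $z^o\in\A$ satisfy \hyp{H3}. There are an open
neighbourhood $Y$ of $y^o=y(z^o)$, a nonempty open cone
$\Gamma\subset\R^k\setminus\{0\}$, and $C,\eta>0$ with the following property. If
$z\in\A$, $y(z)\in Y$, $d\in\Gamma$ and $|d|<\eta$, then some $z'\in\A$ satisfies
\[
g(y(z'))=g(y(z))+d,\quad \dist(y(z'),y(z))\le C|d|,\quad |J(z')-J(z)|\le C|d|.
\]
\end{lemma}
\begin{proof}
For each $i$ choose $u_{i1},\dots,u_{ik_i}$ so that the vectors
$\dot g_i(y_i^o,u_{ij})$ form a basis. For type (F) choose the single vector to be
positive. Starting from a point near $y_i^o$, apply these constant controls in
mode $i-1$, one after another, for times $\rho_1,\dots,\rho_{k_i}$. The change of
$g_i$ is a $C^1$ function of the starting point and of $\rho$. It vanishes for
$\rho=0$, and its derivative in $\rho$ is invertible at $(y_i^o,0)$.

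By the implicit function theorem there is therefore an open cone
$\Gamma_i\subset\R^{k_i}\setminus\{0\}$ around $\sum_j\dot g_i(y_i^o,u_{ij})$ such
that every small change $\delta\in\Gamma_i$ is produced, from every nearby
starting point, by positive times of size $O(|\delta|)$, uniformly. For type (F)
we have $\Gamma_i=(0,\infty)$.

We construct $z'$ mode by mode. In mode $i-1$, run the control of $z$ for its
original duration, delayed by the total duration of the arcs inserted so far.
Then insert an arc as above that brings $g_i$ to the value $g_i(y_i(z))+d_i$, and
jump. The last mode is stopped at $t_f$.

We check by induction that this is possible. Suppose that the earlier arcs have
total duration $O(\sum_{j<i}|d_j|)$. By \hyp{H2}, the data have uniform bounds and
Lipschitz constants near all the trajectories concerned. By Gronwall's
inequality, before the $i$th inserted arc the point $(x,t)$ of $z'$ is within
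$O(\sum_{j<i}|d_j|)$ of the corresponding point of $z$. So the values of $g_i$
differ there by at most $C_i\sum_{j<i}|d_j|$, where $C_i$ is independent of $z$.

Let $\Gamma$ be the set of $d$ such that, for each $i$, the closed ball with
centre $d_i$ and radius $C_i\sum_{j<i}|d_j|$ lies in $\Gamma_i$. This is a
nonempty open cone. For small $d\in\Gamma$, the change required of the $i$th arc
lies in that ball. So the arc exists and has duration $O(\sum_{j\le i}|d_j|)$,
which completes the induction.

For $Y$ and $\eta$ small, the new switching points lie in the sets $O_i$ and
precede $t_f$. The two estimates follow from the same bounds. For type (F), before
the $i$th arc we have
\[
g_i\le g_i(y_i(z))+C_i\sum_{j<i}|d_j|<g_i(y_i(z))+d_i ,
\]
and on the arc $g_i$ increases strictly under a constant transversal control.
Hence $z'\in\A$.
\end{proof}

The last lemma is a directional covering statement. It is a variant, for images
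of closed sets, of Rockafellar's theorem on interior directions of the Clarke
tangent cone \cite{Roc}. We give a direct proof.

\begin{lemma}\label{cover}
Let $F$ be a closed subset of a Euclidean space, $e^o\in F$, and let $G$ be a
$C^1$ map from a neighbourhood of $e^o$ to $\R^{k+1}$. Let $\Sigma$ be the compact
set of unit vectors $n$ such that $DG(e^o)^*n$ is a limiting normal to $F$ at
$e^o$. Suppose that $\langle n,w^o\rangle<0$ for all $n\in\Sigma$. Then there are
$\theta,\eta'>0$ such that, whenever $e\in F$, $|e-e^o|<\eta'$, $|w-w^o|<\eta'$
and $0<s<\eta'$, some $e'\in F$ satisfies
\begin{equation}\label{cov}
G(e')=G(e)+sw,\qquad |e'-e|\le s|w|/\theta .
\end{equation}
\end{lemma}
\begin{proof}
We may intersect $F$ with a small closed ball about $e^o$. The limiting normal
cone has closed graph and the unit sphere is compact. So there is $\theta>0$ such
that $\langle n,w\rangle<0$ whenever $|n|=1$, $|w-w^o|<\theta$, and $DG(e')^*n$ is
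within $\theta$ of a limiting normal at a point $e'\in F$ with $|e'-e^o|<\theta$.
Fix such a $w$.

We claim that for every $e\in F$ with $|e-e^o|<\theta$, \eqref{cov} is solvable for
some arbitrarily small $s>0$. Consider
\[
D(s)=\min_{e'\in F}\bigl(|G(e)+sw-G(e')|+\theta|e'-e|\bigr).
\]
This function is continuous and $0\le D(s)\le s|w|$. So every minimizer satisfies
$|e'-e|\le s|w|/\theta$.

If the claim fails, then for all small $s>0$ the residual $G(e)+sw-G(e')$ at a
minimizer is nonzero. Let $n$ be its direction. The necessary condition for a
minimum of a Lipschitz function on a closed set \cite[Theorem 8.15]{RW} shows that
$DG(e')^*n$ is within $\theta$ of a limiting normal at $e'$. Hence
$\langle n,w\rangle<0$. Keeping $e'$ fixed, we get $D(s')<D(s)$ for all $s'$
slightly larger than $s$. So the continuous function $D$ is strictly decreasing
on an interval $(0,s_0)$. This contradicts $D(0)=0$ and $D\ge0$, and proves the
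claim.

Now choose $\eta'$ with $\eta'+\eta'(|w^o|+\eta')/\theta<\theta$, and let $e,w,s$
be as in the statement. The set of $\tau\in[0,s]$ for which \eqref{cov} is
solvable with $\tau$ in place of $s$ is closed and contains $0$. If its largest
element were less than $s$, the claim applied at the corresponding point $e'$,
together with the triangle inequality, would give a larger one.
\end{proof}

\medskip\noindent
\emph{Proof of Theorem} \ref{main}. Put $J^o=J(z^o)=v(y^o)$, $e^o=(y^o,J^o)$ and
$G(y,r)=(g(y),r)$. Let $\Sigma$ be as in Lemma \ref{cover} for $F=\overline E$,
read in a chart. Let $K$ be the cone of Lemma \ref{needle} for $z^o$, and put
$K'=DG(e^o)K$. Take $Y,\Gamma,C,\eta$ from Lemma \ref{push}, fix $d_1\in\Gamma$,
and set $w_1=(d_1,2C|d_1|)$.

\smallskip
\emph{Step 1. For each $w\in K'$ there is $n\in\Sigma$ with
$\langle n,w\rangle\le0$.} Otherwise Lemma \ref{cover} applies with $w^o=-w$; this
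includes the case $\Sigma=\emptyset$. By Lemma \ref{needle}(i) there are points
$e_\epsilon\in E$ tending to $e^o$ with
$G(e_\epsilon)=G(e^o)+\epsilon w+o(\epsilon)$. Fix $\delta>0$ with
$\delta|w_1|<\eta'$. For small $\epsilon$, apply Lemma \ref{cover} at
$e_\epsilon$, with $s=\epsilon$ and the direction
\[
\bigl(G(e^o)-\epsilon\delta w_1-G(e_\epsilon)\bigr)/\epsilon=w^o-\delta w_1+o(1).
\]
We obtain $(y',r')\in\overline E$ with $y'\in Y$ and
\[
g(y')=c-\epsilon\delta d_1,\qquad r'=J^o-2C\epsilon\delta|d_1| .
\]
Approximate this point by points of $E$. Since $Y$ and $\Gamma$ are open, there is
$z\in\A$ with $y(z)\in Y$ such that $d:=c-g(y(z))$ lies in $\Gamma$, $|d|<\eta$,
and $J(z)+C|d|<J^o$. Lemma \ref{push} then gives an admissible process at level
exactly $c$ whose cost is less than $J^o$. This contradicts optimality.

\smallskip
\emph{Step 2. Some $\bar n\in\operatorname{conv}\Sigma$ is nonpositive on $K'$.}
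By Step 1, the compact convex set $\operatorname{conv}\Sigma$ is nonempty. Suppose
that it misses the polar cone of $K'$. Strict separation then gives $w$ in the
closure of $K'$ with $\langle n,w\rangle>0$ on $\Sigma$. Since $\Sigma$ is compact,
$w$ may be taken in $K'$. This contradicts Step 1.

\smallskip
\emph{Step 3. We have $\bar n\ne0$.} Let $n\in\Sigma$, and write
$DG(e^o)^*n=\lim\nu_j$, where $\nu_j$ is a Fr\'echet normal to $\overline E$ at
$e_j\to e^o$. Let $w=(d,\rho)$ with $d\in\Gamma$ and $\rho>C|d|$. Apply Lemma
\ref{push}, with displacement $sd$, to points of $E$ approximating $e_j$, and pass
to the limit. For large $j$ and small $s>0$ this gives $e_{j,s}\in\overline E$
with
\[
G(e_{j,s})=G(e_j)+sw,\qquad |e_{j,s}-e_j|\le C's,
\]
where $C'$ is independent of $j$ and $s$. A cluster point $V_j$ of
$(e_{j,s}-e_j)/s$ as $s\to0$ satisfies $|V_j|\le C'$, $DG(e_j)V_j=w$ and
$\langle\nu_j,V_j\rangle\le0$. Letting $j\to\infty$ gives
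$\langle n,w\rangle\le0$.

These vectors $w$ form an open set containing $w_1$. Hence
$\langle n,w_1\rangle<0$ for all $n\in\Sigma$, and so
$\langle\bar n,w_1\rangle<0$.

\smallskip
\emph{Step 4. Conclusion.} Put $(\Delta,\lambda)=-DG(e^o)^*\bar n$. This pair is
nonzero because $G$ is a submersion. It is nonnegative on $K$, so it is an
extremal pair by Lemma \ref{needle}(ii). By Carath\'eodory's theorem for cones in
$\R^{k+1}$, we can write $\bar n=\sum_{j=1}^Na_jn_j$ with $a_j>0$, $n_j\in\Sigma$
and $N\le k+1$. Define $(\xi_j,-\lambda_j)=a_jDG(e^o)^*n_j$. Then
$(\xi_j,\lambda_j)\in\G(y^o)$ and \eqref{sum} holds. This proves (a).

For (b), \eqref{mu} shows that $\lambda>0$, and that the pair is unique after
scaling to $\lambda=1$. Then $(-\Delta,-1)$ is a sum of limiting normals, so
$-\Delta\in\partial_Cv(y^o)$.

For (c), $y^o$ minimizes $v$ on the submanifold $g^{-1}(c)$, so $dv(y^o)$ is
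conormal. Moreover $(dv(y^o),-1)$ is a Fr\'echet normal to $\overline E$ at $e^o$,
and Lemma \ref{frechet} applies. \hfill$\Box$

\medskip\noindent
\emph{Proof of Theorem} \ref{char}. Repeat Step 1 with $w_1=(0,1)$. Lemma
\ref{cover} gives $(y',r')\in\overline E$ near $e^o$ with $g(y')=c$ and $r'<J^o$.
Lower semicontinuity gives $v(y')\le r'$, which contradicts optimality. Step 2 is
unchanged.

If $\bar n=0$, then a sum of nonzero elements of $\G(y^o)$ vanishes. Their last
components are nonnegative and hence zero, which the hypothesis excludes. Step 4
now applies. If $v$ is Lipschitz near $y^o$, every nonzero element of $\G(y^o)$
has $\lambda>0$, and the last assertion follows. \hfill$\Box$

\section{Proof of Theorem \ref{generic}}
\label{a:generic}
We use the theorem of Chabrillac and Crouzeix \cite{CC}: a real function on $\R^k$
that is nonincreasing in each coordinate is measurable, and is Fr\'echet
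differentiable almost everywhere.

\begin{proof}
(a) Cover the switching data of the admissible processes satisfying \hyp{H3} by
countably many open sets $B$, each relatively compact in a neighbourhood $Y$ given
by Lemma \ref{push}. Fix one of them, with its $Y,\Gamma,C,\eta$. By \hyp{H2} we
may assume that $|J(z)|\le J_0$ whenever $z\in\A$ and $y(z)\in Y$. Choose
$\beta>0$ so that $Y$ contains the $2\beta$-neighbourhood of $B$, and put
$\Lambda=(2J_0+1)/\beta$. Let $W_B(c)$ be the smaller of $J_0+1$ and
\[
\inf\{J(z)+\Lambda\dist(y(z),B):z\in\A,\ y(z)\in Y,\ g(y(z))=c\}.
\]

We claim that
\begin{equation}\label{mono}
W_B(c+d)\le W_B(c)+C(1+\Lambda)|d|,\qquad c\in\R^k,\ d\in\Gamma .
\end{equation}
By subdividing $d$ we may assume $|d|<\min(\eta,\beta/C)$. There is nothing to
prove if $W_B(c)=J_0+1$. Otherwise, nearly minimizing processes have
$\dist(y(z),B)<\beta$. The processes $z'$ of Lemma \ref{push} then have
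$y(z')\in Y$, and \eqref{mono} follows.

Use a basis of $\R^k$ contained in $\Gamma$ to define coordinates. By
\eqref{mono}, $W_B$ minus a linear function is nonincreasing in each coordinate.
So $W_B$ is differentiable almost everywhere. Moreover $dW_B=dW_{B'}$ almost
everywhere on $\{W_B=W_{B'}\}$, namely at its density points where both functions
are differentiable. Discard the countably many exceptional null sets.

Let $z$ be optimal at a remaining level $c$ and satisfy \hyp{H3}. Choose
$B\ni y(z)$. Then
\[
W_B(c)=J(z)=v(y(z)),\qquad v\ge W_B\circ g\ \text{ on }B.
\]
The first relation shows that $\mu(c):=-dW_B(c)$ does not depend on $z$ or $B$.
Both together show that $-g^*\mu(c)$ is a Fr\'echet subgradient of $v$ at $y(z)$.
Lemma \ref{frechet} completes (a).

(b) Let $K$ be the cone of Lemma \ref{needle} for $z$, and put $e=(y(z),J(z))$. By
the assumption and Lemma \ref{needle}(ii), every covector that is nonnegative on
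$K$ is a nonnegative multiple of $(\Delta,1)$. So the convex cone $K$ contains the
open half-space $\langle\Delta,\delta y\rangle+\delta r>0$.

Let $V$ lie in this half-space. Choose a basis consisting of elements of $K$ in
which $V$ has positive coordinates. Lemma \ref{needle}(i) gives a continuous map
$\Phi(Q)=e+Q+o(|Q|)$ into $E$, defined for small $Q$ with nonnegative coordinates.
Take a small closed ball about $V$. For $V'$ in the concentric ball of half the
radius, and for small $s>0$, the map
\[
Q\mapsto V'+Q-(\Phi(sQ)-e)/s
\]
sends the larger ball into itself. By Brouwer's theorem it has a fixed point, so
$e+sV'\in E$.

Apply this to $V=(X,-\langle\Delta,X\rangle+\gamma)$ with $|X|=1$ and $\gamma>0$.
By compactness of the unit sphere,
\[
v(y(z)+sX)\le v(y(z))-s\langle\Delta,X\rangle+\gamma s
\]
for all unit $X$ and all small $s>0$. Together with (a), this proves (b).

(c) Let $(p,\HH)$ belong to $(\Delta,1)$, and let $(p',\HH')$ belong to another
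extremal pair $(\Delta',\lambda')$. The difference $p'-\lambda'p$ solves the
homogeneous adjoint equation. It annihilates $\partial_uf_i$ almost everywhere,
because both Hamiltonians are stationary in $u$. So it vanishes in the modes
$0,\dots,L-1$ by controllability, and in mode $L$ by the terminal condition. Then
\eqref{min} gives $\HH'=\lambda'\HH$, and \eqref{pj} and \eqref{hj} give
$\Delta'=\lambda'\Delta$.
\end{proof}

\section{Proof of Proposition \ref{dim}}
\label{a:dim}
The construction encodes infinitely many binary choices in a smooth problem. This
idea goes back to Kupka \cite{Kup}; for a recent failure of Sard's property for
endpoint maps see \cite{LRT}.

\begin{proof}
Put
\[
s_n=2^{-n-\sqrt n},\qquad R_n=2^{-n}\frac{n+2}{n+1},\qquad r_n=R_{n-1}-R_n .
\]
Then $\sum_{j>n}s_j<s_n$, $\sum_{j>n}r_j=R_n$, and
$\gamma_n:=r_n-R_n=2^{1-n}/(n(n+1))$. Choose $\kappa>0$ so small that
$\kappa(e^{-n}+4ns_n)<\gamma_n$ for all $n\ge1$.

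Let $\mathcal C=\{\sum_{n\ge1}\omega_ns_n:\omega_n=\pm1\}$. Two of its points whose
digits first differ at $n$ are at distance at least
$2^{1-n}(2^{-\sqrt n}-2^{-\sqrt{n+1}})=2^{-n-o(n)}$. So the map
$\sum\omega_ns_n\mapsto\sum\omega_n2^{-n}$ from $\mathcal C$ onto $[-1,1]$ is
H\"older of every exponent less than one. Hence the compact set $\mathcal C$ has
Hausdorff dimension one.

Let $\delta_n=1/(20n^2)$, $\tau_1=1/4$ and $\tau_{n+1}=\tau_n+7\delta_n$. The
intervals $I_n=[\tau_n,\tau_n+\delta_n]$ lie in $(0,1)$. Let $\beta_n\ge0$ be
rescalings of one smooth bump, supported in $I_n$ and of integral one. Choose
smooth functions $\psi:\R\to[-1,1]$ and $\chi:\R\to[0,1]$ such that
$\psi(s)=\operatorname{sign}s$ for $|s|\ge1$, $\chi=1$ on $[-2,2]$, and
$\chi(s)=0$ for $|s|\ge3$. Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$
otherwise.

Take states $(a,b,\sigma)\in\R^3$, $x_0=0$, controls $(u,w)\in[-1,1]^2$,
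$[t_0,t_f]=[0,2]$, $g_1=b+\sigma$ and $O_1=\{t>1\}$. Let $\zeta_1(x,t)=x$, $f_1=0$
and $l_1=h=0$. In mode $0$ set
\begin{gather*}
\dot a=u,\qquad \dot b=\sum_ns_n\beta_n(t)\psi(a/\delta_n),\qquad
\dot\sigma=t\varphi(t)w^2,\\
l_0=\sum_n\beta_n(t)\bigl(3R_{n-1}\chi(a/\delta_n)-r_n\psi(a/\delta_n)\bigr)
-\kappa\varphi(t)w^2 .
\end{gather*}
The coefficients decay exponentially, while each derivative of the rescaled
functions grows polynomially in $n$. So the data are $C^\infty$. The fields are
bounded for $t\in[0,2]$, so \hyp{H2} holds.

Fix $c=\sum\omega_ns_n\in\mathcal C$. The gaps between the $I_n$ are long enough
to arrange $a=3\omega_n\delta_n$ on every $I_n$. With $w=0$ and $t_1=3/2$ this
gives a process $z$ at level $c$ with cost $-\sum\omega_nr_n$. It satisfies
\hyp{H3}, since $\dot g_1=t\varphi(t)w^2$ for $t>1$.

We show that $z$ is optimal. For another process at level $c$, put
$\theta_n=\int\beta_n\psi(a/\delta_n)\,dt\in[-1,1]$. If $\theta=\omega$, then
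$\sigma(t_1^-)=0$, so $w=0$ a.e. in mode $0$ and the cost is at least $J(z)$.
Otherwise let $n$ be the first index with $\theta_n\ne\omega_n$. Then
\begin{equation}\label{sig}
0\le\sigma(t_1^-)=\sum_{j\ge n}s_j(\omega_j-\theta_j)\le4s_n .
\end{equation}
Splitting the integral at $t=1/n$ gives
\[
\kappa\int_0^{t_1}\varphi w^2\,dt\le\kappa(e^{-n}+4ns_n)<\gamma_n .
\]
It remains to show that the other terms of the cost exceed $J(z)$ by at least
$\gamma_n$.

If $|a|\ge\delta_n$ throughout $I_n$, then $\theta_n=-\omega_n$, and \eqref{sig}
forces $\omega_n=1$. The excess is at least
$\sum_{j\ge n}r_j(\omega_j-\theta_j)\ge2r_n-2R_n=2\gamma_n$. In the remaining case
$|a|\le2\delta_n$ throughout $I_n$, because $|\dot a|\le1$. The excess is then at
least $3R_{n-1}-2R_{n-1}\ge\gamma_n$. So $z$ is optimal.

Finally, suppose that $z$ has an extremal pair with $\lambda=1$. The component
$p_\sigma$ is constant in mode $0$, and $w$ enters $H_0$ through the term
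$(p_\sigma t-\kappa)\varphi(t)w^2$. For small $t>0$ this is not minimal at $w=0$,
which contradicts \eqref{min}. By Lemma \ref{frechet}, $v$ has no Fr\'echet
subgradient at $y(z)$.
\end{proof}

\end{document}
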